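\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{H}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\Est}{\mathsf{Est}}

\title{On Sample Reuse in Frank-Wolfe Algorithms:\\
Non-convex Optimization at the $1/\sqrt{T}$ Rate without the Dimension Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many i.i.d.~losses are needed to find a stationary point of their expectation over a convex set in $\RR^n$. The losses are Lipschitz, smooth and \emph{non-convex}. With $T$ losses, the online Frank-Wolfe algorithm reaches a duality gap of $\tOh(\sqrt{n/T})$, and variance reduced methods reach $\Oh(T^{-1/3})$. We give a polynomial time, projection-free algorithm whose expected gap is $\tOh(T^{-1/2}+(W/T)^{2/3})$, where $W\le\sqrt n$ is the normalized Gaussian width of the set. The dimension therefore leaves the leading term. Up to a logarithm, the rate improves on both earlier rates for $n\le T$ and is minimax optimal for $n\le\sqrt T$. The algorithm rests on a new estimator, which learns the bias caused by reusing samples and removes it by reweighting them. It answers $k$ adaptively chosen mean queries with average error $\alpha$ from $\tOh(1/\alpha^2+\sqrt k/\alpha)$ samples, where the standard bound is $\tOh(\sqrt k/\alpha^2)$. Consequences for non-smooth, unconstrained and differentially private problems are also derived.
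\end{abstract}

\section{Introduction}
The Frank-Wolfe (FW) algorithm \cite{fw56} handles a constraint through linear optimization, and it applies to non-convex objectives when progress is measured by the duality gap \cite{lwm15,lj16}. Lafond, Wai and Moulines \cite{lwm15} studied the online version (O-FW) of \cite{hk12}, which stores every loss and follows the gradient of their average. They showed that $T$ i.i.d.~non-convex losses lead to a point whose gap for the expected loss is $\tOh(1/\sqrt T)$. Their proof controls the gradient error uniformly over the constraint set, so the bound carries a factor $\sqrt n$ in dimension $n$.

Later algorithms removed this factor by drawing fresh samples at every step \cite{reddi16,ysc19,zhang20}. With variance reduction, their rate is $T^{-1/3}$. A gap of $\epsilon$ thus costs about $n/\epsilon^2$ samples if they are reused, and $1/\epsilon^3$ if they are not. For $n\ge1/\epsilon$, neither approach does better than $1/\epsilon^3$, although $1/\epsilon^2$ samples suffice to evaluate the gap at a given point.

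We show that this trade-off can be avoided. Our FW algorithm uses a non-adaptive step size, runs in polynomial time, and needs
\begin{equation}\label{eq:intro}
\tOh\Big(\frac1{\epsilon^2}+\frac{\sqrt n}{\epsilon^{3/2}}\Big)
\end{equation}
samples. In dimension up to $1/\epsilon$, \emph{finding} a stationary point therefore costs no more samples than \emph{checking} one, up to logarithms. No structure is assumed beyond Lipschitz continuity and smoothness, and $\sqrt n$ can be replaced by the Gaussian width of the constraint set. We also prove that the iterates of O-FW do suffer the factor $\sqrt n$, so that a change of algorithm is needed. Table~\ref{tab:rate} compares the rates. Whether the second term of \eqref{eq:intro} is optimal for efficient algorithms is left open.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\centering\small
\begin{tabular}{|l||c|c|c|}
\hline
& Computation & Duality gap & At $n=\sqrt T$\\\hline
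O-FW \cite{lwm15} & polynomial & $n^{1/2}T^{-1/2}$ & $T^{-1/4}$\\\hline
Variance reduced FW \cite{ysc19,zhang20} & polynomial & $T^{-1/3}$ & $T^{-1/3}$\\\hline
The same, warm started as in \cite{luw24} & global minimization & $n^{1/6}T^{-1/2}$ & $T^{-5/12}$\\\hline
This work & polynomial & $T^{-1/2}+n^{1/3}T^{-2/3}$ & $T^{-1/2}$\\\hline
This work, warm started & global minimization & $T^{-1/2}+n^{1/2}T^{-5/6}$ & $T^{-1/2}$\\\hline
Lower bound & unrestricted & $T^{-1/2}$ & $T^{-1/2}$\\\hline
\end{tabular}
\caption{Gap of the expected loss after $T$ Lipschitz, smooth, non-convex losses. Logarithms are omitted.}\label{tab:rate}
\end{table}

\textbf{Related Works}.
Uniform convergence of gradients was studied in \cite{mbm18,fss18}. It is dimension-free for generalized linear models \cite{fss18}, but not for general smooth losses. The distinction between the number of samples and the number of gradient evaluations is made in \cite{foster19}. The lower bounds of \cite{arjevani23,bk26,chen26} count evaluations, whereas we count samples and evaluate each one many times. For \emph{convex} losses, an additive bound $\tOh(1/\epsilon^2+n/\epsilon)$ holds for the excess risk of empirical minimizers \cite{cly24}.

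Our estimator belongs to adaptive data analysis \cite{dwork15,bassily16,rz16}. There, adding noise answers $k$ adaptive queries to accuracy $\alpha$ with $\tOh(\sqrt k/\alpha^2)$ samples \cite{bassily16}, and the factor $\sqrt k$ is necessary at constant accuracy \cite{su15}. The bound of \cite{bassily16} controls the largest of the $k$ errors. Ours controls only their average, which is all that an optimization algorithm needs.

Several ingredients are borrowed. Updating weights from noisy answers is the idea of private multiplicative weights \cite{hr10}, and our potential is a clipped form of the least squares criterion for density ratios \cite{khs09}. Estimating gradient differences is due to the variance reduction literature \cite{fang18}; arranging them in a binary tree for FW appears in \cite{afkt21}. The use of the Gaussian width comes from \cite{ttz14}. The expression $(\sqrt n/T)^{2/3}$ is the rate obtained in \cite{arora23} for private stationary points of the \emph{empirical} loss. The new step is a cascade of reweighted batches, which transfers such rates to the \emph{expected} loss at an additive cost of $\tOh(T^{-1/2})$.

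\textbf{Notation}.
The Euclidean norm is $\|\cdot\|$ and $\log$ is the natural logarithm. The set $\Cset\subset\RR^n$ is convex and compact, with diameter $\rho>0$. We use the seminorm
\[
\|v\|_\Cset:=\rho^{-1}\max_{\theta,\theta'\in\Cset}\langle v,\theta-\theta'\rangle\le\|v\| .
\]
The number $W\ge1$ is any known upper bound on $\EE\|Z\|_\Cset$ for $Z\sim\mathcal N(0,I_n)$. One can always take $W=\sqrt n$. Constants in $\Oh(\cdot)$ are absolute, and $\tOh(\cdot)$ also hides logarithms.

\section{Problem Setup and Algorithms}\label{sec:setup}
We work in the full information setting of \cite{hk12,lwm15}. The learner receives losses $f(\cdot;\omega_1),\dots,f(\cdot;\omega_T)$, where the $\omega_i\in\Omega$ are i.i.d.~with unknown law $\Dist$, and may evaluate their gradients anywhere in $\Cset$. With $f(\theta):=\EE_{\omega\sim\Dist}f(\theta;\omega)$, the goal is to make the \emph{duality gap}
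\[
g(\theta):=\max_{a\in\Cset}\langle\nabla f(\theta),\theta-a\rangle
\]
small. It vanishes exactly at the stationary points. We consider two assumptions.

\begin{assumption}\label{h1}
On $\Cset$, we have $\|\nabla f(\theta;\omega)\|\le G$ for all $\omega$ and $\EE_\omega\nabla f(\theta;\omega)=\nabla f(\theta)$. Moreover, $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{h2}
For every $\omega$, the map $\nabla f(\cdot;\omega)$ is $L$-Lipschitz on $\Cset$.
\end{assumption}

The initial point $\theta_0\in\Cset$ is independent of the samples and satisfies $\EE f(\theta_0)-\min_\Cset f\le\Delta$ for a known $\Delta>0$. The choice $\Delta=G\rho$ is always valid. For comparison, O-FW sets $\theta_{t+1}=\theta_t+\gamma_t(a_t-\theta_t)$, where $a_t$ minimizes $\langle t^{-1}\sum_{i\le t}\nabla f(\theta_t;\omega_i),\cdot\rangle$ over $\Cset$.

\medskip\noindent\textbf{Reweighted cascade.}
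A \emph{query} is a measurable map $q:\Omega\to\RR^n$ with $\|q(\omega)\|\le1$ for all $\omega$. An \emph{analyst} chooses each query as a function of the earlier answers and of a random seed. The seed is independent of the estimator's samples and noise, and the analyst may know $\Dist$. For a function $u$ on $\Omega$, we write $Pu$ for its mean under $\Dist$ and $P_ju$ for its average over a batch $S_j$.

Algorithm~\ref{alg:cascade} keeps a logarithmic number of batches. Each batch answers with a noisy weighted average, and the noise variance doubles from one level to the next. A noisier level reveals less about its batch and so overfits more slowly. Each level adjusts its weights so as to agree with the next one. We write $c(u):=\max\{-1,\min\{1,u\}\}$, so all weights lie in $[0,2]$.

\begin{algorithm}[h]
\caption{Reweighted cascade.}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of rounds $Q$, batch size $m$, noise level $\sigma$.
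\STATE Set $J=\lceil\log_2(16Q)\rceil$. Take disjoint batches $S_0,\dots,S_J$ of $m$ samples each.
\STATE Set $\sigma_j^2=2^j\sigma^2$ and $\phi_{j,1}\equiv0$ for all $j$. Set $\eta_j=1/(m\sigma_j^2)$ for $j<J$.
\FOR{$s=1,\dots,Q$}
\STATE Receive $q_s$. For $j=0,\dots,J$, draw an independent $Z_{j,s}\sim\mathcal N(0,I_n)$ and compute
\[
\mu_{j,s}=P_j\big[(1+c(\phi_{j,s}))\,q_s\big],\qquad y_{j,s}=\mu_{j,s}+\sigma_jZ_{j,s}.
\]
\STATE Answer $y_{0,s}$.
\STATE Keep $\phi_{J,s+1}\equiv0$. For $j<J$, set
$\phi_{j,s+1}(\omega)=\phi_{j,s}(\omega)-\eta_j\langle y_{j,s}-y_{j+1,s},\,q_s(\omega)\rangle$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $k\ge1$ and $\alpha\in(0,1]$, the estimator $\Est(k,\alpha)$ answers $k$ queries as follows. It submits each query $\lceil W^2\rceil$ times in succession to Algorithm~\ref{alg:cascade}, and returns the average of those answers. The parameters are $Q=k\lceil W^2\rceil$, $\sigma=\alpha/2$, and the least integer $m$ such that
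\begin{equation}\label{eq:m}
m\ge320(J+1)/\alpha^2\quad\text{and}\quad m^2/\log m\ge640\,Q/\alpha^2 .
\end{equation}

\medskip\noindent\textbf{Cascade Frank-Wolfe (C-FW).}
Algorithm~\ref{alg:cfw} is the classical FW iteration with a constant step size and an estimated gradient. A full gradient is requested once every $2^H$ steps. In between, the algorithm requests differences of gradients at nearby points, which are small under H\ref{h2}. Let $h(t)$ be the largest $h\in\{0,\dots,H\}$ such that $2^h$ divides $t$.

\begin{algorithm}[h]
\caption{Cascade Frank-Wolfe (C-FW) with target accuracy $\epsilon$.}\label{alg:cfw}
\begin{algorithmic}[1]
\STATE Set $\gamma=\epsilon/(2L\rho^2)$, \ $H=\lceil\log_2(2G\rho/\epsilon)\rceil$ \ and \ $N=2^H\lceil4\Delta/(2^H\gamma\epsilon)\rceil$.
\STATE For $h=0,\dots,H$, set $B_h=2^h\epsilon/(2\rho)$, \ $\alpha_h=2^{-h-(H-h)/4}/7$ \ and \ $k_h=|\{0\le t<N:h(t)=h\}|$.
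\STATE Create the estimators $\Est_h=\Est(k_h,\alpha_h)$ on disjoint sets of samples.
\FOR{$t=0,\dots,N-1$, with $h=h(t)$,}
\IF{$h=H$}
\STATE $\hat\nabla_t\leftarrow B_H\cdot\Est_H\big[\nabla f(\theta_t;\cdot)/B_H\big]$
\ELSE
\STATE $\hat\nabla_t\leftarrow\hat\nabla_{t-2^h}+B_h\cdot\Est_h\big[(\nabla f(\theta_t;\cdot)-\nabla f(\theta_{t-2^h};\cdot))/B_h\big]$
\ENDIF
\STATE Find $a_t\in\arg\min_{a\in\Cset}\langle\hat\nabla_t,a\rangle$ and set $\theta_{t+1}\leftarrow\theta_t+\gamma(a_t-\theta_t)$.
\ENDFOR
\STATE \textbf{Return} $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{N-1}$.
\end{algorithmic}
\end{algorithm}

\begin{Remark}[Complexity per iteration]
The function $\phi_{j,s}$ is only needed on $S_j$, so the cascade stores one number per sample. With $T$ samples in total, a step of C-FW takes one linear optimization, at most $2T$ gradient evaluations, and $\Oh(TnW^2)$ further operations.
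\end{Remark}

\begin{Remark}[Online use]
The learner can rerun C-FW whenever the number of observed losses doubles, and play the latest output. The rates below then hold at every round.
\end{Remark}

\section{Main Results}
We first state the guarantees for optimization, and then the result on adaptive estimation from which they follow. Complete proofs are in the appendices.

\subsection{Non-convex Loss}

\begin{Theorem}\label{thm:main}
Assume H\ref{h1} and H\ref{h2}. Let $0<\epsilon\le\min\{G\rho,L\rho^2\}$ and $\kappa:=1+L\rho\Delta/(G\epsilon)$. Then C-FW satisfies $\EE g(\hat\theta)\le\epsilon$. It solves $\Oh(\kappa G\rho/\epsilon)$ linear optimizations, and the number of samples it uses is
\begin{equation}\label{eq:main}
\Oh\bigg(\frac{G^2\rho^2}{\epsilon^2}\log^2(2+W\kappa)
+W\sqrt\kappa\,\frac{G\rho}{\epsilon}\,\log^{3/2}\Big(2+\frac{W\kappa G\rho}{\epsilon}\Big)\bigg).
\end{equation}
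\end{Theorem}

In terms of the number of losses, this reads as follows.

\begin{Corollary}\label{cor:rate}
Assume H\ref{h1} and H\ref{h2} with $G=L=\rho=1$, and let $T\ge2$ samples be given.
\begin{enumerate}
\item[(a)] From any initial point, C-FW with a suitable $\epsilon$ attains
\[
\EE g(\hat\theta)=\Oh\bigg(\frac{\log T}{\sqrt T}+\Big(\frac WT\Big)^{2/3}\log T\bigg).
\]
\item[(b)] Let $\theta_0$ be a global minimizer of the average of $\lfloor T/2\rfloor$ losses. Run on the remaining losses, C-FW attains
\[
\EE g(\hat\theta)=\Oh\bigg(\frac{\log(2+W)}{\sqrt T}+\frac{W\log T}{T^{5/6}}\bigg).
\]
\end{enumerate}
\end{Corollary}

The rate is $\tOh(T^{-1/2})$ for $W^2\le T^{1/2}$ in (a), and for $W^2\le T^{2/3}$ in (b). The next proposition shows that this is the best possible rate, and that O-FW does not attain it. Its first part is a standard two point bound.

\begin{Prop}\label{prop:lower}
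(a) For every $\Cset$ and every learner with $T$ samples, there is an instance with linear $G$-Lipschitz losses on which $\EE g(\hat\theta)\ge G\rho/(16\sqrt T)$.

(b) There is an absolute constant $c_0>0$ with the following property. For every large $n$, there is an instance satisfying H\ref{h1} and H\ref{h2} with $G=L=\rho=1$ on which O-FW, with $\gamma_t=t^{-\nu}$ and any $\nu\in[1/2,1)$, has
\[
\liminf_{T\to\infty}\sqrt T\,\EE g(\theta_T)\ge c_0\sqrt n .
\]
\end{Prop}

By Corollary~\ref{cor:rate}(b), the corresponding constant for warm started C-FW is $\Oh(\log n)$.

Our approach does not rely on uniform convergence, so it also applies when only the expected loss is smooth. In that case the bound obtained with fresh samples is $\Oh(\epsilon^{-4})$ \cite{reddi16}.

\begin{Theorem}\label{thm:rough}
Assume only H\ref{h1}, with $G=L=\rho=1$, and let $\epsilon\in(0,1]$. Run $N=\lceil8/\epsilon^2\rceil$ FW steps of size $\epsilon/2$, taking every gradient from a single estimator $\Est(N,\epsilon/2)$. This uses $\tOh(W/\epsilon^2)$ samples, and a uniformly drawn iterate satisfies $\EE g(\hat\theta)\le\epsilon$.
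\end{Theorem}

\subsection{Adaptive Gradient Estimation}
Both theorems follow from a guarantee that holds against every analyst.

\begin{Theorem}\label{thm:cascade}
Consider Algorithm~\ref{alg:cascade} with $m\ge2$ and
\begin{equation}\label{eq:cond}
\max\Big\{\frac1m,\ \frac{160\,Q\log m}{m^2}\Big\}\le\sigma^2\le1 .
\end{equation}
For every $n$, every distribution $\Dist$ and every analyst,
\begin{equation}\label{eq:cascade}
\frac1Q\sum_{s=1}^Q\EE\|\mu_{0,s}-Pq_s\|^2\le\frac{80(J+1)}{m}.
\end{equation}
\end{Theorem}

A single query fixed in advance can already have mean squared error $1/m$. Under \eqref{eq:cond}, adaptivity thus costs only a factor $\Oh(\log Q)$ in the error of the weighted average. Including the added noise gives the following.

\begin{Prop}\label{prop:est}
For every analyst, the answers $b_1,\dots,b_k$ of $\Est(k,\alpha)$ to the queries $q_1,\dots,q_k$ satisfy
$k^{-1}\sum_{i=1}^k\EE\|b_i-Pq_i\|_\Cset\le\alpha$. The number of samples is
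\begin{equation}\label{eq:est}
\Oh\Big(\frac{\log^2(2+Wk)}{\alpha^2}+\frac{W\sqrt k}{\alpha}\log^{3/2}\Big(2+\frac{Wk}{\alpha}\Big)\Big).
\end{equation}
\end{Prop}

For scalar queries, take $n=W=1$. The bound is then $\tOh(1/\alpha^2+\sqrt k/\alpha)$.

\section{Sketch of the Proof of Theorem~\ref{thm:cascade}}
We describe one level, drop its index, and ignore the clipping. Replacing one sample changes the law of all the noisy answers by a likelihood ratio $R$ with
\[
\EE(R-1)^2\lesssim\tau^2,\qquad\tau^2\asymp\frac{Q}{m^2\sigma^2}.
\]
The usual argument deduces that each query is biased by at most about $\tau$. It therefore requires both $\tau\le\alpha$ and $\sigma\le\alpha$, which leads to $m\gtrsim\sqrt Q/\alpha^2$. However, the biases of all the queries come from the \emph{same} ratio $R$. Suitable weights can cancel them together, and then it is enough for $\tau$ to be below a constant.

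Let $e_s$ and $e_s'$ be the errors of the weighted averages at this level and the next. Consider
\[
\Phi_s=P_j\big[\phi_s+\tfrac12\phi_s^2\big]-P\phi_s .
\]
The derivative of this potential in the direction $\langle d,q_s\rangle$ is exactly $\langle d,e_s\rangle$. The update moves $\phi_s$ by $-\eta\langle d,q_s\rangle$, where $d$ equals $e_s-e_s'$ plus centered noise. Hence
\[
\EE[\Phi_{s+1}-\Phi_s]\le-\tfrac\eta2\,\EE\big[\|e_s\|^2-\|e_s'\|^2\big]+\Oh(\eta^2\sigma^2).
\]
On the other hand, the final $\phi$ is a function of the noisy answers and the analyst's seed. A change of measure gives
\[
\EE\Phi_{Q+1}=\EE\big[\tfrac12\phi^2+(1-R)\phi\big]\ge-\tfrac12\EE(R-1)^2\gtrsim-\tau^2 .
\]
The mean squared error of this level thus exceeds that of the next by $\Oh(\tau^2/(\eta Q)+\eta\sigma^2)$. With $\eta=1/(m\sigma^2)$, this is $\Oh(1/m)$ for every $Q$ and $\sigma$. The last level is so noisy that it needs no correction, and summing over the levels gives \eqref{eq:cascade}.

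\section{Examples and Extensions}

\subsection{Example: Polytopes and the Trace-norm Ball}
A polytope with $M$ vertices admits $W=2\sqrt{\log M}$. Corollary~\ref{cor:rate}(a) gives the rate $\Oh(\log T/\sqrt T)$ for every polytope with at most $e^{\sqrt T}$ vertices, whatever its dimension or shape. On the $\ell_1$ ball, Theorem~\ref{thm:rough} needs $\sqrt{\log n}/\epsilon^2$ samples, up to logarithms of this quantity, even if the individual gradients are discontinuous.

The trace-norm ball in $\RR^{m_1\times m_2}$ admits $W=\sqrt{m_1}+\sqrt{m_2}$. The rate $\Oh(\log T/\sqrt T)$ then holds once $T\ge(m_1+m_2)^2$. For square matrices this sample size is of the order of the dimension, where the bound $\sqrt{n/T}$ is still a constant.

\subsection{Unconstrained and Private Optimization}
Suppose that H\ref{h1} and H\ref{h2} hold on $\RR^n$ and that $f(\theta_0)-\inf f\le\Delta$. Run C-FW with $\rho=2$ and $W=\sqrt n$, solving the linear optimization over the unit ball centered at $\theta_t$. This is normalized gradient descent, and the gap becomes $\|\nabla f(\theta_t)\|$. The noise in the cascade can also provide differential privacy.

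\begin{Corollary}\label{cor:private}
Let $G=L=\Delta=1$. With $T$ samples, this algorithm attains
\[
\EE\|\nabla f(\hat\theta)\|=\tOh\big(T^{-1/2}+(\sqrt n/T)^{2/3}\big).
\]
For $\varepsilon_{\rm p}\in(0,1]$ and $\delta\in(0,1/2]$, it can be made $(\varepsilon_{\rm p},\delta)$-differentially private with
\[
\EE\|\nabla f(\hat\theta)\|=\tOh\bigg(\frac1{\sqrt T}+\Big(\frac{\sqrt{n\log(1/\delta)}}{\varepsilon_{\rm p}T}\Big)^{2/3}\bigg).
\]
\end{Corollary}

For the expected loss, the rate in \cite{arora23} is $\tOh(T^{-1/3}+(\sqrt n/(\varepsilon_{\rm p}T))^{1/2})$. Both exponents are improved, and the second term now equals the rate of \cite{arora23} for the empirical loss.

\appendix

\section{Proof of Theorem~\ref{thm:cascade}}
Define
\[
e_{j,s}:=\mu_{j,s}-Pq_s,\qquad\Err_j:=\frac1Q\sum_{s=1}^Q\EE\|e_{j,s}\|^2 .
\]
Call $Y=(y_{j,s})_{j,s}$ the \emph{transcript}. Let $\mathcal F_s$ be generated by the batches, the analyst's seed and the noise of the rounds before $s$. We use two facts throughout.
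\begin{itemize}
\item The functions $q_s$ and $\phi_{j,s}$, on the whole of $\Omega$, are determined by the seed and the transcript before round $s$.
\item Given $\mathcal F_s$, the vectors $y_{0,s},\dots,y_{J,s}$ are independent, with $y_{j,s}\sim\mathcal N(\mu_{j,s},\sigma_j^2I_n)$.
\end{itemize}
The theorem is an immediate consequence of the next two lemmas.

\begin{Lemma}\label{lem:top}
We have $\Err_J\le36/m$.
\end{Lemma}
\begin{Lemma}\label{lem:step}
For $0\le j<J$, we have $\Err_j\le\Err_{j+1}+79/m$.
\end{Lemma}

\subsection{Proof of Lemma~\ref{lem:top}}
This is an information argument in the style of \cite{rz16}. The last level has unit weights, so $e_{J,s}=P_Jq_s-Pq_s$. Let $\PP$ be the joint law of the batches, the seed and the transcript. Let $\PP_0$ be their law when $y_{J,s}$ is generated as $Pq_s+\sigma_JZ_{J,s}$ instead. Since $\sigma_J^2\ge16Q/m$, the chain rule gives
\[
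\mathrm{KL}(\PP\,\|\,\PP_0)=\frac{Q\Err_J}{2\sigma_J^2}\le\frac{m\Err_J}{32}.
\]

Under $\PP_0$, the queries are independent of $S_J$. Given the queries, $P_Jq_s-Pq_s$ is then an average of $m$ independent centered vectors of norm at most $2$. Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{pinelis94} states that such an average has norm at least $x$ with probability at most $2e^{-mx^2/8}$. Integrating the tail,
\[
\EE_0\exp\big(m\|P_Jq_s-Pq_s\|^2/16\big)\le1+\int_0^\infty2e^{-u}\,du=3 .
\]
By convexity, $X:=\frac{m}{16Q}\sum_s\|P_Jq_s-Pq_s\|^2$ also satisfies $\EE_0e^X\le3$. The Donsker--Varadhan inequality $\EE X\le\mathrm{KL}(\PP\|\PP_0)+\log\EE_0e^X$ now gives
\[
m\Err_J/16\le m\Err_J/32+\log3 .
\]
Hence $\Err_J\le32\log3/m\le36/m$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Fix $j<J$, and abbreviate $\eta=\eta_j$, $\phi_s=\phi_{j,s}$, $e_s=e_{j,s}$ and $e_s'=e_{j+1,s}$. By \eqref{eq:cond}, $\eta\le1$. Introduce the Huber function and the potential
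\[
\psi(u):=\max_{|v|\le1}\big(uv-\tfrac12v^2\big),\qquad
\Phi_s:=P_j\big[\phi_s+\psi(\phi_s)\big]-P\phi_s .
\]
The derivative $\psi'=c$ is $1$-Lipschitz, and $\Phi_1=0$. We bound $\EE\Phi_{Q+1}$ from above and from below.

\medskip\noindent\textbf{Step 1: upper bound.}
Let
\[
d_s:=y_{j,s}-y_{j+1,s}=e_s-e_s'+\zeta_s ,
\]
where $\zeta_s\sim\mathcal N(0,3\sigma_j^2I_n)$ is independent of $\mathcal F_s$. The smoothness of $\psi$ gives
\begin{align*}
\Phi_{s+1}-\Phi_s
&\le-\eta\big\langle d_s,\,P_j[(1+c(\phi_s))q_s]-Pq_s\big\rangle+\frac{\eta^2}2P_j\big[\langle d_s,q_s\rangle^2\big]\\
&=-\eta\langle d_s,e_s\rangle+\frac{\eta^2}2P_j\big[\langle d_s,q_s\rangle^2\big].
\end{align*}
Take the conditional expectation. Using $\|q_s\|\le1$ and the identity $2\langle e-e',e\rangle=\|e\|^2-\|e'\|^2+\|e-e'\|^2$, we obtain
\[
\EE[\Phi_{s+1}-\Phi_s\mid\mathcal F_s]
\le-\frac\eta2\big(\|e_s\|^2-\|e_s'\|^2\big)-\frac{\eta(1-\eta)}2\|e_s-e_s'\|^2+\frac32\eta^2\sigma_j^2 .
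\]
The middle term is non-positive, and $\eta\sigma_j^2=1/m$. Summing over $s$,
\begin{equation}\label{eq:upper}
\EE\Phi_{Q+1}\le\frac{\eta Q}2\Big(\Err_{j+1}-\Err_j+\frac3m\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: replacing one sample.}
Let $\omega$ be the first sample of $S_j$, and let $\omega'\sim\Dist$ be independent of everything else. Condition on the batches, the seed and $\omega'$. Let $p$ be the conditional density of the transcript, and let $p'$ be its density when $\omega$ is replaced by $\omega'$. Set $R:=p'(Y)/p(Y)$.

Both densities are products of Gaussian factors, and only the factors of level $j$ differ. Therefore
\[
R=\exp\sum_{s=1}^Q\Big(\langle v_s,Z_{j,s}\rangle-\tfrac12\|v_s\|^2\Big),
\qquad
v_s=\frac{(1+c(\phi_s(\omega')))q_s(\omega')-(1+c(\phi_s(\omega)))q_s(\omega)}{m\sigma_j}.
\]
Each $v_s$ is determined before round $s$. By \eqref{eq:cond},
\begin{equation}\label{eq:tau}
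\sum_{s=1}^Q\|v_s\|^2\le\tau^2:=\frac{16Q}{m^2\sigma_j^2}=\frac{16\eta Q}{m}\le\frac1{10\log m}.
\end{equation}
The variable $\exp\sum_s(\lambda\langle v_s,Z_{j,s}\rangle-\lambda^2\|v_s\|^2/2)$ has mean one. Consequently,
\begin{equation}\label{eq:renyi}
\EE R=1\quad\text{and}\quad\EE R^\lambda\le\exp\big(\lambda(\lambda-1)\tau^2/2\big)\quad\text{for all }\lambda\ge1 ,
\end{equation}
and this holds for all fixed values of the samples and the seed.

Since $m\ge2$, we have $\tau^2<0.15$. Taking $\lambda=2$ gives
\begin{equation}\label{eq:chi}
\EE(R-1)^2\le e^{\tau^2}-1\le2\tau^2 .
\end{equation}
Taking $\lambda=(\log2)/\tau^2\ge2$ gives
\begin{equation}\label{eq:tail}
\EE(R-2)_+^2\le2^{2-\lambda}\,\EE R^\lambda\le4\exp\Big(-\frac{(\log2)^2}{2\tau^2}\Big)\le\frac4{m^2},
\end{equation}
where the last step uses \eqref{eq:tau} and $5(\log2)^2>2$.

\medskip\noindent\textbf{Step 3: lower bound.}
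Put $U:=\phi_{Q+1}(\omega)$. The algorithm is symmetric in the samples of $S_j$, so
\[
\EE P_j\big[\phi_{Q+1}+\psi(\phi_{Q+1})\big]=\EE[U+\psi(U)].
\]
When the algorithm is run with $\omega'$ in place of $\omega$, the pair formed by the seed and the transcript keeps its law and is independent of $\omega$. This pair determines the function $\phi_{Q+1}$. Hence $\EE[RU]=\EE P\phi_{Q+1}$, and
\[
\EE\Phi_{Q+1}=\EE\big[\psi(U)+(1-R)U\big].
\]
Choose $v=\min\{R-1,1\}\in[-1,1]$ in the definition of $\psi$. This yields the pointwise bound
\begin{equation}\label{eq:point}
\psi(U)+(1-R)U\ge-\tfrac12(R-1)^2-|U|\,(R-2)_+ .
\end{equation}

A crude estimate of $U$ is enough for the last term. We have
\[
U=-\eta\sum_s\langle\mu_{j,s}-\mu_{j+1,s},q_s(\omega)\rangle-\eta\sum_s\langle\zeta_s,q_s(\omega)\rangle .
\]
The first sum is at most $4Q$ in absolute value. The second is a martingale with variance at most $3Q\sigma_j^2\le48Q^2$, because $\sigma\le1$ and $2^j<16Q$. Thus $(\EE U^2)^{1/2}\le11\eta Q$.

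Now take expectations in \eqref{eq:point}. By \eqref{eq:tau}, \eqref{eq:chi}, \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\[
\EE\Phi_{Q+1}\ge-\tau^2-\frac{22\eta Q}m=-\frac{38\eta Q}m .
\]
Together with \eqref{eq:upper}, this gives $\Err_j-\Err_{j+1}\le(3+76)/m$. \qed

\section{Proof of Proposition~\ref{prop:est}}
With $\sigma=\alpha/2$, the conditions \eqref{eq:m} imply \eqref{eq:cond}. Let $r=\lceil W^2\rceil$, and let $I_i$ be the set of the $r$ rounds in which the $i$th query is submitted. Then
\[
b_i-Pq_i=\frac1r\sum_{s\in I_i}e_{0,s}+\frac\sigma r\sum_{s\in I_i}Z_{0,s}.
\]
The last term has law $\mathcal N(0,\sigma^2I_n/r)$, so its expected seminorm is at most $\sigma W/\sqrt r\le\alpha/2$. By Jensen's inequality, Theorem~\ref{thm:cascade} and \eqref{eq:m},
\[
\frac1k\sum_{i=1}^k\EE\|b_i-Pq_i\|_\Cset\le\sqrt{\Err_0}+\frac\alpha2\le\alpha .
\]

For the sample count, let $A=\sqrt{640Q}/\alpha$. The second condition in \eqref{eq:m} holds whenever $m\ge2A\sqrt{\log A}$. Hence $m=\Oh(J/\alpha^2+A\sqrt{\log A})$. The estimator uses $(J+1)m$ samples, and $Q\le2kW^2$, which gives \eqref{eq:est}. \qed

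\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rough}}
We start with the usual inequality for FW with inexact gradients. Let $a_t^\star$ minimize $\langle\nabla f(\theta_t),\cdot\rangle$ over $\Cset$. Since $\langle\hat\nabla_t,a_t-a_t^\star\rangle\le0$,
\[
\langle\nabla f(\theta_t),a_t-\theta_t\rangle
\le-g(\theta_t)+\langle\nabla f(\theta_t)-\hat\nabla_t,a_t-a_t^\star\rangle
\le-g(\theta_t)+\rho\|\hat\nabla_t-\nabla f(\theta_t)\|_\Cset .
\]
Smoothness gives $f(\theta_{t+1})\le f(\theta_t)+\gamma\langle\nabla f(\theta_t),a_t-\theta_t\rangle+\gamma^2L\rho^2/2$. Summing over $t$,
\begin{equation}\label{eq:fw}
\EE g(\hat\theta)\le\frac{\Delta}{\gamma N}+\frac{\gamma L\rho^2}2+\frac\rho N\sum_{t=0}^{N-1}\EE\|\hat\nabla_t-\nabla f(\theta_t)\|_\Cset .
\end{equation}
In both theorems $\gamma\le1/2$, so the iterates are feasible. Each of the first two terms is at most $\epsilon/4$, where we take $\Delta=1$ for Theorem~\ref{thm:rough}.

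For Theorem~\ref{thm:rough}, Proposition~\ref{prop:est} bounds the last term by $\epsilon/2$. The number of samples is $\tOh(1/\epsilon^2+W\sqrt N/\epsilon)=\tOh(W/\epsilon^2)$, as claimed. We turn to Theorem~\ref{thm:main}.

\medskip\noindent\textbf{The queries are valid.}
We have $B_H\ge G$. For $h<H$, H\ref{h2} bounds the difference of gradients by
\[
L\|\theta_t-\theta_{t-2^h}\|\le L\,2^h\gamma\rho=B_h .
\]
So every query has norm at most one. Seen from $\Est_h$, the rest of C-FW is an analyst. Its seed consists of $\theta_0$ and the samples and noise of the other estimators. Proposition~\ref{prop:est} therefore applies to each $\Est_h$.

\medskip\noindent\textbf{Gradient error.}
Let $\xi_u$ be the error in the answer received at step $u$. Unrolling the recursion for $\hat\nabla_t$ erases the last binary digits of $t$ one at a time, until a multiple of $2^H$ is reached. The true gradients telescope along this chain, so
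\[
\hat\nabla_t-\nabla f(\theta_t)=\sum_{u:\ u\le t<u+2^{h(u)}}B_{h(u)}\,\xi_u .
\]
Each $\xi_u$ appears for $2^{h(u)}$ values of $t$, and $2^hk_h\le N$. The last term of \eqref{eq:fw} is thus at most
\[
\rho\sum_{h=0}^H\frac{2^hk_h}{N}B_h\alpha_h\le\frac\epsilon{14}\sum_{i\ge0}2^{-i/4}\le\frac\epsilon2 .
\]
This proves $\EE g(\hat\theta)\le\epsilon$.

\medskip\noindent\textbf{Number of samples.}
Let $k=N/2^H$. From $2G\rho/\epsilon\le2^H\le4G\rho/\epsilon$ we get $k\le4\kappa$, which gives the bound on $N$. For $h=H-i$, we have $k_h\le2^ik$ and $1/\alpha_h=7\cdot2^{H-3i/4}$. Write $\ell=\log(2+W\kappa)$. By \eqref{eq:est}, the estimator $\Est_h$ uses
\[
\Oh\Big(4^H\,2^{-3i/2}(\ell+i)^2+W\sqrt\kappa\;2^H\,2^{-i/4}(\ell+H+i)^{3/2}\Big)
\]
samples. Summing over $i\ge0$ gives \eqref{eq:main}. \qed

\section{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:private}}
In each case, we take $\epsilon$ to be a large constant multiple of the announced rate. If $\epsilon>1$, the claim is trivial. Otherwise $W\le T$ and $\epsilon\ge T^{-1/2}$, so every logarithm in \eqref{eq:main} is $\Oh(\log T)$.

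\medskip\noindent\textbf{Corollary~\ref{cor:rate}(a).}
With $\Delta=1$ we have $\kappa\le2/\epsilon$. The count \eqref{eq:main} is $\Oh(\epsilon^{-2}\log^2T+W\epsilon^{-3/2}\log^{3/2}T)$, which is at most $T$ for the chosen $\epsilon$.

\medskip\noindent\textbf{Corollary~\ref{cor:rate}(b).}
Let $F$ be the average of the first $\lfloor T/2\rfloor$ losses, and let $X_\theta=F(\theta)-f(\theta)$. By Hoeffding's inequality, $X_\theta-X_{\theta'}$ is sub-Gaussian with parameter $\Oh(\|\theta-\theta'\|/\sqrt T)$. Talagrand's comparison inequality \cite[Corollary 8.6.3]{vershynin18} states that a centered process whose increments have parameter $K\|\theta-\theta'\|$ has expected supremum $\Oh(K\,\EE\sup_\theta\langle Z,\theta\rangle)$. Applying it to $X$ and $-X$,
\[
\EE f(\theta_0)-\min_\Cset f\le\EE\sup_{\theta,\theta'\in\Cset}(X_\theta-X_{\theta'})=\Oh(W/\sqrt T).
\]
We may thus take $\Delta=\Oh(W/\sqrt T)$, and then $\kappa=\Oh(W)$. The count \eqref{eq:main} becomes
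\[
\Oh\Big(\frac{\log^2(2+W)}{\epsilon^2}+\Big(\frac W\epsilon+\frac{W^{3/2}}{T^{1/4}\epsilon^{3/2}}\Big)\log^{3/2}T\Big),
\]
which is at most $T/2$ for the chosen $\epsilon$.

\medskip\noindent\textbf{Corollary~\ref{cor:private}.}
Every unit ball has diameter $2$ and $\|\cdot\|_\Cset=\|\cdot\|$. The derivation of \eqref{eq:fw} uses the set only within a single step, so it remains valid with $g(\theta)=\|\nabla f(\theta)\|$. The rest of the proof of Theorem~\ref{thm:main} is unchanged, which gives the first claim.

For privacy, add to \eqref{eq:m} the requirement
\[
m\ge24\sqrt{Q\log(1/\delta)}/(\alpha\varepsilon_{\rm p}).
\]
The accuracy bounds still hold. The second term of \eqref{eq:est} grows by a factor $\Oh(\sqrt{\log(1/\delta)}/\varepsilon_{\rm p})$, which leads to the stated rate.

Each sample belongs to one level of one estimator. The derivation of \eqref{eq:renyi} holds for arbitrary fixed samples, and for $j=J$ as well. It bounds the R\'enyi divergence of every order $\lambda>1$ between the outputs on neighboring data sets by $\lambda\tau^2/2$, where now $\tau\le\varepsilon_{\rm p}/(3\sqrt{\log(1/\delta)})$. By \cite[Proposition 1.3]{bs16}, such an algorithm is $(\tau^2/2+\tau\sqrt{2\log(1/\delta)},\,\delta)$-differentially private. The first parameter is at most $\varepsilon_{\rm p}$. \qed

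\section{Proof of Proposition~\ref{prop:lower}}

\noindent\textbf{Part (a).}
Let $u$ be a unit vector along a diameter of $\Cset$, and let $f(\theta;\omega)=G\omega\langle u,\theta\rangle$. Consider the two laws on $\omega\in\{\pm1\}$ with means $\pm\mu$, where $\mu=1/(4\sqrt T)$. At every point of $\Cset$, the two duality gaps add up to $G\rho\mu$. The two laws of the sample have Kullback--Leibler divergence at most $3T\mu^2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. The two expected gaps therefore add up to at least $G\rho\mu/2$, and one of them is at least $G\rho/(16\sqrt T)$.

\medskip\noindent\textbf{Part (b).}
Rescaling the loss or the domain only rescales the gap of O-FW, so it suffices to have $G,L,\rho=\Oh(1)$. Let $d=n-1$, and let $V$ be a set of $e^{\Omega(d)}$ unit vectors in $\RR^d$ with mutual distances at least $1$. Fix a smooth function $\beta:\RR_+\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Take $\Cset=\mathrm{conv}(V)\times[-1,1]$, let $\omega$ be uniform on the unit sphere, and define
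\[
f(x,z;\omega)=\tfrac12z^2-\langle\omega,x\rangle-z\sum_{v\in V}\beta(\|x-v\|)\,\mathrm{sign}\langle\omega,v\rangle .
\]
At most one term of the sum is non-zero at any point, so H\ref{h1} and H\ref{h2} hold with absolute constants. The expected loss is $z^2/2$, whence $g(x,z)\ge|z|$.

Let $\bar\omega_t$ and $\bar s_{v,t}$ be the averages of $\omega_i$ and $\mathrm{sign}\langle\omega_i,v\rangle$ over $i\le t$. Let $v_T$ maximize $\langle\bar\omega_T,v\rangle$ over $V$. We keep $d$ fixed and let $T\to\infty$. By the central limit theorem, $\sqrt T(\bar\omega_T,(\bar s_{v,T})_v)$ converges in law to a centered Gaussian vector $(X,(Y_v)_v)$ with
\[
X\sim\mathcal N(0,I_d/d),\qquad\EE[Y_v\mid X]=d\;\EE|\langle\omega,v\rangle|\;\langle v,X\rangle .
\]
The maximizer $v^\star$ of $\langle v,X\rangle$ is almost surely unique. Sudakov's minoration gives $\EE\langle v^\star,X\rangle=\Omega(1)$. Moreover, $\EE|\langle\omega,v\rangle|$ does not depend on $v$ and is $\Omega(d^{-1/2})$. Hence $\EE Y_{v^\star}=\Omega(\sqrt d)$.

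We now follow O-FW during its last $3\lfloor T^{(1+\nu)/2}\rfloor$ rounds before $T$, split into three equal phases. The step sizes in each phase have a sum tending to infinity, and their maximum $\bar\gamma$ is at most $(1+o(1))T^{-1/2}$. By Kolmogorov's maximal inequality, the averages $\bar\omega_t$ and $\bar s_{v,t}$ stay within $o_\PP(T^{-1/2})$ of their values at time $T$.

The linear optimization separates over $x$ and $z$. The derivative in $z$ is $z_t-r_t$, where
\[
r_t=\sum_{v\in V}\beta(\|x_t-v\|)\,\bar s_{v,t}.
\]
Suppose that $r_t$ stays in an interval $I\subset[-1/2,1/2]$. Whenever $z_t\notin I$, it moves in the direction of $I$ by at least $\gamma_t/2$, and no move exceeds $2\bar\gamma$. Within one phase, $z_t$ therefore comes within $2\bar\gamma$ of $I$ and remains there. The three phases proceed as follows.
\begin{enumerate}
\item Throughout the window, $r_t=\Oh_\PP(T^{-1/2})$. After the first phase, the same holds for $z_t$.
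\item From then on, the gradient in $x$ is $-\bar\omega_T+o_\PP(T^{-1/2})$. Since $v^\star$ is unique, the linear optimization returns $v_T$ in all remaining rounds with probability tending to one. After the second phase, $\|x_t-v_T\|\le1/4$.
\item In the third phase, $r_t=\bar s_{v_T,t}$. Therefore $|z_T-\bar s_{v_T,T}|\le2\bar\gamma+o_\PP(T^{-1/2})$.
\end{enumerate}
It follows that $\sqrt T\,g(\theta_T)\ge(\sqrt T\,\bar s_{v_T,T}-2-o_\PP(1))_+$. The right hand side converges in law to $(Y_{v^\star}-2)_+$. By Fatou's lemma,
\[
\liminf_{T\to\infty}\sqrt T\,\EE g(\theta_T)\ge\EE Y_{v^\star}-2=\Omega(\sqrt n)
\]
for large $n$. \qed

\end{document}
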